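# Rating Protocols without Trusted Devices: The Bandwidth Cost of Cooperation in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rating protocols induce strategic agents to share information, but they rely on tamper-proof devices that monitor the agents and publish their ratings. We determine when these devices can be removed and what removing them costs. In our model each agent privately sees a noisy binary signal of each neighbor's effort toward it, neighbors exchange two rounds of noiseless but unverifiable messages per period, and welfare is a long-run average. On every 2-connected network and at every discount factor, each sharing profile that trusted devices sustain with a strict margin can be sustained without them in sequential equilibrium, provided that the monitoring error is small. The rate of service failures is proportional to that error, however large the network. With a cut vertex this is impossible in general. For bounded degree and a fixed discount factor and margin, we determine the worst-case number of bits per link and period that is needed, up to a factor $O(\log N)$, on every 2-connected network of $N$ agents. It is the length of the longest cycle of subnetworks joined at single agents. The lower bound holds for all Nash equilibria. On a ring with one-way benefits, error-free monitoring and a sufficiently large constant bandwidth, the horizon $1/(1-\delta)$ needed for cooperation in Nash equilibrium is of order $\sqrt N$, whereas contagion needs order $N$.

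## I. Introduction

Networks for estimation, learning and content distribution work only if their members keep sharing information at a private cost. Often the agent who receives help cannot return it, and the reward must come from a third party who did not see the help being given. Xu, Song and van der Schaar [1] solve this problem with distributed ratings. They show that a sharing profile can be sustained exactly when each agent's cost is at most its benefit discounted by one period. This condition does not deteriorate with the size of the network or the length of its cycles.

Their solution equips every agent with a non-strategic Social Network Interface (SNI), which observes the agent, updates its rating and reports that rating honestly. Without such a device the usual alternative is contagion. Contagion is slow, because news of a deviation must travel around the deviator. It is also fragile, because one monitoring error can spread through the network. The authors of [1] doubt that it can be made efficient and forgiving on general topologies. We ask whether the trusted devices are really necessary.

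We propose to let each agent carry its own rating. In advance, the agent's neighbors agree on a password, using routes that avoid the agent. A secretly chosen neighbor gives the agent the password if it is satisfied with the service it received. The agent then shows the password in order to be served in the next period. Only passwords take the long routes, and they can be sent before the behavior that they will certify. Long cycles therefore cost bandwidth and start-up time, but no patience.

We obtain three results.

1. **Feasibility.** On a 2-connected network, every profile that satisfies the condition of [1] with margin $\gamma$ is sustained in sequential equilibrium. If the monitoring error is $\varepsilon\le\gamma/4$, then after $N$ start-up periods each agent is fully served with probability at least $1-2\varepsilon/\gamma$ (Theorem 1). No equilibrium exceeds the long-run welfare allowed by that condition (Theorem 2).

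2. **Bandwidth.** We define a parameter $s(G)$, the length of the longest *necklace* in the network. Fix the degree bound, the discount factor and the margin. The bandwidth needed to replace the SNIs for all benefit functions is infinite if $G$ has a cut vertex. Otherwise it lies between $\Omega(s(G))-1$ and $O(s(G)\log N)$ (Theorem 5). In particular, $O(\log N)$ bits suffice on every 3-connected network of bounded degree.

3. **Rings.** On a ring with one-way benefits, a fixed discount factor that leaves a strict margin, and small error, the best welfare with bandwidth $R$ above a constant is of order $\min\{R,N\}$. With error-free monitoring and a large constant bandwidth, the horizon needed in Nash equilibrium is of order $\sqrt N$ (Propositions 1 and 2).

Two difficulties arise. First, the lower bound must cover arbitrary strategies, which may encode many secrets in the same bits. We prove an information inequality showing that information entering a chain of subnetworks can be spent on catching a liar only once along the chain. Second, the upper bound must route the passwords of all agents simultaneously. We prove that necklaces are, up to a logarithm, the only obstacle to doing so.

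Section II discusses earlier work and Section III gives the model. Section IV describes the protocol, and Section V establishes its incentives and optimality. Section VI proves the bandwidth bounds. Section VII concludes.

## II. Related Works

Contagion strategies originate with Kandori [2] and Ellison [3]. On networks, the cooperation that contagion or word of mouth supports depends on how quickly news spreads [4]–[6]. Nava and Piccione [7] construct robust equilibria for patient agents who observe their neighbors' actions. Miller and Tan [8] sustain high cooperation on links that lie in triangles. Vilaça and Rodrigues [9] enforce exchanges in dynamic networks through reports that bypass the deviator.

The closest game-theoretic result is due to Wolitzky [10]. He identifies 2-connectivity as the condition under which cheap talk can replicate public information; see also Renault and Tomala [11]. The role of cut vertices is therefore known. In [10], partners observe each other perfectly and the amount of talk between periods is not constrained. We allow private errors, use two rounds whatever the network size, and determine the number of bits required. Sugaya and Wolitzky [12] limit cooperation through the informativeness of monitoring. Our bound concerns message capacity and applies even to error-free signals.

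| | Trusted device | Monitoring | Messages per period |
|---|---|---|---|
| Ratings [1] | yes | locally public, noisy | honest ratings |
| Cheap talk [10] | no | bilateral, perfect | unconstrained |
| This paper | no | bilateral, private, noisy | two rounds; bits optimal up to $O(\log N)$ at bounded degree |

*Table I. Comparison with the closest works.*

Several of our tools are borrowed. Making agents indifferent between serving and withholding is the belief-free method [13], [14], which Takahashi [15] applied to community enforcement. Making a report irrelevant to its sender follows [16], [17]. Authenticating a message carried by an untrusted intermediary follows Rabin and Ben-Or [18]. The two-party case of our Lemma 1 is the argument behind the secret-key bounds of [19], [20].

Our key trees are the *private neighborhood trees* that Parter and Yogev [21] introduced for secure distributed computation. They obtain congestion $O(D\log\Delta\log^3N)$, where $D$ is the diameter and $\Delta$ the maximum degree, and they also bound the depth. Theorem 3 gives congestion $O(s(G)\log N)$, where $s(G)\le 2D+1$, with no guarantee on depth.

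## III. System Model

There are $N\ge3$ agents on a connected undirected graph $G$ with maximum degree $\Delta$. The neighbors of $i$ form the set $\mathcal N_i$. In each period $t=0,1,\dots$, agent $i$ chooses an effort $a_{ij}\in[0,1]$ for each $j\in\mathcal N_i$. As in [1], its utility is
$$u_i(a)=b_i(a)-c_i(a),\qquad c_i(a)=\sum_{j\in\mathcal N_i}a_{ij}.$$
The benefit $b_i$ depends only on the incoming efforts. It is continuous, concave, non-decreasing and zero at zero. Agents discount by $\delta\in(0,1)$. Welfare is the time average
$$V=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\,u_i(a(t)).$$
A *long-run outcome* is a limit point $x$ of $\frac1T\sum_{t<T}\mathbb E\,a(t)$. A bar denotes a time average along the same subsequence, refined when necessary.

### A. Example: The One-Way Ring

The agents sit on a ring, and $b_i(a)=\beta a_{i-1,i}$ with $\beta>1$. Each agent can help only its successor, so direct reciprocation is useless. The optimal welfare is $V^{opt}=(\beta-1)N$.

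### B. Trusted Devices: Benchmark

By [1, Theorem 2], SNIs with error-free monitoring sustain a profile $\sigma$ if and only if $c_i(\sigma)\le\delta b_i(\sigma)$ for all $i$. We say that $\sigma$ has *margin* $\gamma\in(0,1)$ if
$$c_i(\sigma)\le(1-\gamma)\,\delta\, b_i(\sigma)\quad\text{for all }i.\tag{1}$$

### C. Strategic Agents without Trusted Devices

There are no SNIs and no shared randomness. The network and the utilities are commonly known. Each period has three stages.

In the first stage efforts are chosen, and each recipient $j$ privately observes a signal $y_{ij}\in\{0,1\}$. Its law depends only on $a_{ij}$, and the noise is independent across signals. Our impossibility results hold for all such signals. Our constructions use the *compliance test for $\sigma$ with error $\varepsilon$*, in which $y_{ij}$ equals $\mathbf 1\{a_{ij}\ge\sigma_{ij}\}$ with probability $1-\varepsilon$.

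The other two stages are rounds of simultaneous, private, noiseless and costless messages between neighbors. The *bandwidth* $R$ is the total number of bits that an agent may send to each neighbor in a period. Agents may lie. They observe nothing besides signals and messages, so realized utilities are not an additional channel.

Impossibility results concern all Nash equilibria. By a sequential equilibrium we mean a profile that is optimal after every private history, under beliefs that are limits of those generated by vanishing trembles.

### D. Necklaces

A network is *2-connected* if it has no cut vertex, that is, no agent whose removal disconnects it.

**Definition 1.** A *necklace of length* $m\ge3$ is a partition of the links into *beads* $E_1,\dots,E_m$, together with distinct *junctions* $v_1,\dots,v_m$, indexed modulo $m$. Junction $v_h$ touches exactly the beads $E_{h-1}$ and $E_h$, and every other agent touches exactly one bead. For 2-connected $G$, let $s(G)$ be the greatest length of a necklace, or $2$ if there is none.

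In a 2-connected network, $E_h$ contains a path from $v_h$ to $v_{h+1}$, since otherwise $v_{h+2}$ would separate them. A ring has $s(G)=N$. A 3-connected network has $s(G)=2$: two junctions would cut off any agent inside a bead, and a necklace with no such agent is a ring.

## IV. Proposed Rating Protocol

Let $G$ be 2-connected, let $\sigma$ have margin $\gamma$, and let $\varepsilon\le\gamma/4$. Put $L=\lceil2\Delta/\gamma\rceil$.

### A. Components of the Protocol

1) *Key trees.* For each $i$, fix a tree $T_i$ in $G-i$ that contains $\mathcal N_i$ and is rooted at a neighbor of $i$. The *congestion* $\kappa$ is the largest number of these trees that share a link.

2) *Keys.* Agent $i$ has one key for each period $t\ge N$. The key consists of a uniform *password* in $\{1,\dots,L\}$ and the name of an *auditor*, who is $j\in\mathcal N_i$ with probability $\sigma_{ij}/c_i(\sigma)$. All these draws are independent. If $c_i(\sigma)=0$, the auditor is a fixed neighbor.

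3) *Punishment probabilities.* Suppose that $i$ sends each neighbor $k$ a guess of an unknown uniform password, and receives $\sigma_{ki}$ from exactly those neighbors whose guess is right. Let $g_i$ be the largest expected benefit it can obtain. Then $g_i\le(\Delta/L)b_i(\sigma)\le(\gamma/2)b_i(\sigma)$. Set
$$\alpha_i=\frac{c_i(\sigma)}{\delta(1-2\varepsilon)(b_i(\sigma)-g_i)},\tag{2}$$
with $\alpha_i=0$ if $c_i(\sigma)=0$. By (1),
$$\alpha_i(1-2\varepsilon)\le\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma2,\qquad\text{so }\alpha_i\le1.\tag{3}$$

### B. Operation of the Protocol

Messages are divided into fixed fields, one for each purpose below.

* **Relaying.** The root of $T_i$ draws $i$'s key for period $t$ in period $t-N$. The key moves down $T_i$ by one link per period, in round 1. All neighbors of $i$ hold a copy before period $t$.
* **Release (round 1 of period $t\ge N$).** A neighbor $j$ whose copy names it as auditor sends $i$ the password if $y_{ij}=1$. If $y_{ij}=0$, it does so with probability $1-\alpha_i$. In all other cases a neighbor sends a blank.
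* **Display (round 2 of period $t\ge N$).** If $i$ has received the password, it sends it to all its neighbors. If it has received only blanks, it sends guesses that attain $g_i$. If the releases it received have probability zero given its efforts, it sends numbers that maximize its expected next-period benefit under the beliefs specified below.
* **Efforts.** Before period $N$ all efforts are zero, and in period $N$ they equal $\sigma$. Afterwards $k$ gives $i$ effort $\sigma_{ki}$ if the number $i$ last displayed to $k$ matches $k$'s copy of that period's password. Otherwise it gives zero.

An agent's rating is thus high when it holds the current password. Withholding from a low-rated neighbor is audited like any other withholding. For this reason nobody gains by damaging another agent's rating.

## V. Optimal Rating Protocol Design

### A. Sufficient and Necessary Condition

**Theorem 1.** *Let $G$ be 2-connected, let $\sigma$ have margin $\gamma$, and let monitoring be the compliance test for $\sigma$ with error $\varepsilon\le\gamma/4$. The protocol is a sequential equilibrium with bandwidth $O(\kappa\log(\Delta/\gamma))$. Efforts never exceed $\sigma$. In every period $t\ge N$, each agent receives all its efforts under $\sigma$ with probability at least $1-2\varepsilon/\gamma$.*

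*Proof.* Per period and direction, a link carries at most $\kappa$ keys, one release and one display. This gives the bandwidth.

*Beliefs.* Replace each effort and each message field by a uniform value, independently with probability $\xi$, and let $\xi\to0$. The copies of $i$'s key for period $t$ are handled only by other agents, and they affect nothing else before the release in period $t$. They are therefore independent of everything $i$ has seen and done until then. After any such history, $i$ believes in the limit that the copies agree and have their prior distribution.

After the releases, its belief about these copies depends only on its current efforts and on those releases. That belief does not involve anyone's display rule, so the off-path display is well defined. If the releases have positive probability given the efforts, then either $i$ knows the password or the password is still uniform. In every case the prescribed display maximizes $i$'s expected benefit in period $t+1$.

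*Incentives.* Fix $t\ge N$ and any history of $i$ before its effort choice. Suppose $c_i(\sigma)>0$. With efforts $a_{ij}$, it receives the password with probability
$$p=1-\alpha_i(1-\varepsilon)+\alpha_i(1-2\varepsilon)\sum_j\frac{\sigma_{ij}}{c_i(\sigma)}\mathbf 1\{a_{ij}\ge\sigma_{ij}\}.$$
Its expected benefit in period $t+1$ is at most $g_i+p(b_i(\sigma)-g_i)$, with equality under the prescribed display. By (2),
$$\delta\,\mathbb E\,b_i(a(t+1))-c_i(a(t))\le C_i+\sum_j\big(\sigma_{ij}\mathbf 1\{a_{ij}\ge\sigma_{ij}\}-a_{ij}\big)\le C_i,\tag{4}$$
where the constant $C_i$ does not depend on the history. Equality holds whenever each $a_{ij}\in\{0,\sigma_{ij}\}$ and the prescribed display is used. If $c_i(\sigma)=0$, the password is always released and the same conclusion holds.

The payoff from period $t$ on is the benefit in period $t$, which $i$ can no longer affect, plus the discounted sum of the left sides of (4). The protocol maximizes every term. It also does so from the middle of a period, because $i$'s own relays and releases enter none of these terms and its display is optimal. Before period $N$, efforts earn nothing, so zero effort is optimal.

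*Errors.* Let $q(t)$ be the largest probability, over agents, of not receiving the password in period $t$, and put $q(N-1)=0$. Each effort in period $t$ falls short with probability at most $q(t-1)$. The formula for $p$ and (3) give
$$q(t)\le\varepsilon+(1-\gamma/2)\,q(t-1).\tag{5}$$
Hence $q(t)\le2\varepsilon/\gamma$. ∎

The protocol is forgiving. After arbitrary deviations, any corrupted keys expire within $N$ periods. Then (5) applies again and the disturbance decays geometrically.

For the converse we study an agent who cheats on one side and tells the other side a plausible story. A *chain* is a sequence of disjoint sets of agents $A_1,\dots,A_n$ in which only consecutive sets are linked. A link is *external* if exactly one of its ends lies in $\bigcup_r A_r$.

Fix a strategy profile. Represent all randomness by independent seeds, one for each agent and one for the noise on each link. Number the stages $\tau=0,1,\dots$, three per period, and define the following variables.

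* $X_r(\tau)$ consists of the signals and messages that $A_r$ receives from $A_{r+1}$ at stage $\tau$.
* $M_r(\tau)$ consists of all earlier $X_r$, and all earlier efforts and messages sent from $A_r$ to $A_{r+1}$. The records $M_0$ and $M_n$ are empty.
* $H_r(\tau)$ consists of $M_{r-1}(\tau)$, $M_r(\tau)$, and the signals and messages received earlier by $A_r$ on external links. It also contains the seeds of the agents in $A_r$, of the links inside $A_r$, and of the links between $A_{r-1}$ and $A_r$.

Everything $A_r$ does at stage $\tau$ is a function of $H_r(\tau)$, and so is $X_{r-1}(\tau)$. With mutual information measured in nats, put
$$k_r(t)=\sum_{\tau\text{ in period }t}I\big(X_r(\tau);H_r(\tau)\mid M_r(\tau)\big).$$
This measures how much better $A_r$ predicts the incoming traffic than someone who knows only the past traffic on that boundary.

**Lemma 1.** *If the chain has $e$ external links, then for every $T$,*
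$$\sum_{r=1}^{n-1}\sum_{t<T}k_r(t)\le e(R+1)T\ln2 .$$

**Lemma 2.** *Suppose that all links between $A_r$ and $A_{r+1}$ meet $A_r$ at one agent $v$; call them its right links. Suppose that every other link leaving $A_r$ does so at distance at least $3W$ from $v$, measured within $A_r$. Here $W\ge1$, and $W=\infty$ is allowed if there is no such link.*

*For every $t$, agent $v$ has a deviation starting in period $t$ that spends nothing on its right links, spends nothing at all from period $t+W$ on, and satisfies*
$$D(P_u\,\|\,Q_u)\le\sum_{t\le t'<t+u}k_r(t')\qquad(0\le u<W).$$
*Here $D$ is relative entropy. The laws $P_u$ and $Q_u$ are those of the efforts in both directions on $v$'s other links in period $t+u$, without and with the deviation.*

Both lemmas are proved in Appendix A. The essential feature of Lemma 1 is that its right side does not grow with the number of boundaries.

A *block* of $G$ is a maximal 2-connected subgraph or a bridge. Benefits are *block-additive* if $b_i=\sum_{B\ni i}b_i^B$, where $b_i^B$ is a benefit function of the efforts within block $B$. On a 2-connected network this is no restriction. Let $c_i^B$ be $i$'s cost within $B$, and define
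$$V^*=\max_\sigma\Big\{\sum_iu_i(\sigma):\ c_i^B(\sigma)\le\delta b_i^B(\sigma)\text{ for all }B\text{ and }i\in B\Big\}.\tag{6}$$
For 2-connected $G$, this is the design problem that [1] solves with SNIs.

**Theorem 2.** *Let benefits be block-additive.*

*(a) For any bandwidth and any binary signals, every long-run outcome of a Nash equilibrium is feasible in (6), and $V\le V^*$.*

*(b) Suppose that some profile satisfies all constraints of (6) strictly. For every $\eta>0$ there are a profile $\sigma$ and a finite bandwidth such that, under the compliance test for $\sigma$ with sufficiently small error, some sequential equilibrium has $V\ge V^*-\eta$.*

*Proof.* (a) Fix $i\in B$. Let $A_2$ be the component of $G-i$ that contains $B-i$, and let $A_1$ contain all other agents. There are no external links, so $k_1\equiv0$ by Lemma 1. By Lemma 2 with $W=\infty$, agent $i$ can stop all effort in $B$ from period $t$ without changing its expected utility in other blocks. Its benefit in $B$ is unchanged in period $t$ and non-negative afterwards. Equilibrium therefore requires
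$$\sum_{u\ge0}\delta^u\,\mathbb E\,c_i^B(a(t+u))\le\sum_{u\ge1}\delta^u\,\mathbb E\,b_i^B(a(t+u)).$$
Averaging over $t$ and using concavity gives $c_i^B(x)\le\delta\bar b_i^B\le\delta b_i^B(x)$. Along a subsequence that attains $V$, concavity also gives $V\le\sum_iu_i(x)\le V^*$.

(b) Mix an optimizer of (6) with a small weight on the strictly feasible profile. The result $\sigma$ has total utility at least $V^*-\eta/2$, and it has some margin $\gamma>0$ in every block. Run the protocol separately in each block. On a bridge, $T_i$ is just the other endpoint. Utilities add across blocks, so the proof of Theorem 1 applies to each block separately. Errors reduce welfare by at most $(2\varepsilon/\gamma)\sum_ib_i(\sigma)$. ∎

### B. Choosing the Key Trees

It remains to keep the congestion small. Arbitrary key trees may have congestion of order $N$.

**Theorem 3.** *Every 2-connected network has key trees with congestion $O(s(G)\log N)$, with an absolute implied constant.*

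*Proof.* See Appendix B. ∎

## VI. Performance Analysis

### A. The Bandwidth Needed to Replace Trusted Devices

We now show that necklaces obstruct every equilibrium. Take a necklace of length $m$ in a 2-connected network, and a directed cycle that visits its beads in order. Give each agent on the cycle the benefit $\beta$ times the effort of its predecessor, where $\beta>1$. Give the other agents zero benefit. If $\delta\beta\ge1$, SNIs sustain full effort along the cycle.

**Theorem 4.** *In this game, take any binary signals, any Nash equilibrium with bandwidth $R$, and any of its long-run outcomes. Let $x_h^+$ be the effort of junction $v_h$ toward its successor, and $x_h^-$ the effort it receives from its predecessor. Then*
$$\sum_{h=1}^m\Big(x_h^+-\frac12x_h^-\Big)\le\frac{\Gamma\,(R+1)}{(1-\delta)^2},\qquad\Gamma=270\,\beta(\beta+\Delta)\Delta\ln(4\beta).\tag{7}$$

*Proof.* See Appendix C. ∎

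Fix $\delta,\gamma\in(0,1)$ and $\varepsilon\le\gamma/8$. Let $R^*(G)$ be the least bandwidth with the following property. For all benefit functions and every $\sigma$ with margin $\gamma$, the game with the compliance test for $\sigma$ has an equilibrium with a long-run outcome $x\ge\frac34\sigma$. The next theorem holds whether "equilibrium" means Nash or sequential.

**Theorem 5.** *If $G$ has a cut vertex, then $R^*(G)=\infty$. Otherwise*
$$\frac{(1-\delta)^2}{4\Gamma}\,s(G)-1\ \le\ R^*(G)\ \le\ C\,s(G)\log N\,\log\frac{\Delta}{\gamma},$$
*where $C$ is an absolute constant and $\Gamma$ is evaluated at $\beta=1/((1-\gamma)\delta)$.*

*Proof.* Let $v$ be a cut vertex, with links $vj$ and $vk$ in different blocks. Put $b_j=\beta a_{vj}$, $b_k=\beta a_{vk}$ and $b_v=2\beta a_{kv}$, and let all other benefits be zero. The profile in which these three efforts equal 1 and all others equal 0 has margin $\gamma$. Agent $v$ has no benefit in the block of $vj$, so Theorem 2(a) forces $x_{vj}=0$.

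For 2-connected $G$, the upper bound follows from Theorems 1 and 3, since $2\varepsilon/\gamma\le1/4$. The lower bound is trivial if there is no necklace. Otherwise apply Theorem 4 to a longest one. Full effort on the cycle has margin $\gamma$, and $x\ge\frac34\sigma$ makes every term on the left of (7) at least $1/4$. ∎

Theorem 5 applies to each network individually. At bounded degree, neither a large diameter nor an absence of short cycles makes trust expensive to replace. Up to a logarithm, only a long necklace does.

### B. Price of Anarchy on the Ring

On the one-way ring the logarithm disappears and we obtain the whole trade-off. As in [1], the price of anarchy compares $V^{opt}$ with the welfare of the best design.

**Proposition 1.** *Fix $\beta$ and $\delta$ with $\delta\beta>1$, and put $\gamma=1-1/(\delta\beta)$. On the one-way ring, use the compliance test for full forward effort with error $\varepsilon\le\gamma/4$. For all $R$ above a constant, the best Nash welfare and the best sequential-equilibrium welfare are both $\Theta(\min\{R,N\})$. The price of anarchy is $\Theta(\max\{1,N/R\})$. The constants depend only on $\beta$ and $\delta$.*

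*Proof.* Every agent is a junction, and $\sum_hx_h^-=\sum_hx_h^+$. Hence (7) gives
$$V\le\frac{2(\beta-1)\Gamma(R+1)}{(1-\delta)^2}.\tag{8}$$
Also $V\le(\beta-1)N$.

For the construction, fix a set $Z$ of $n$ residues modulo $N$. Call $i$ *active* in period $t\ge N$ if $i+t\in Z$. Run the protocol with keys and efforts only for active agents. Agent $i$ is active in period $t$ exactly when its supplier is active in period $t+1$. Thus (4) and (5) hold in active periods. In inactive periods effort earns nothing. The profile is a sequential equilibrium with welfare at least $n(\beta-1)/2$.

Root $T_i$ at $i+1$. A key that crosses the link $(p,p+1)$ in period $t'$, after $h$ earlier hops, belongs to agent $i=p-1-h$ and period $t=t'+N-h$. So $i+t\equiv p-1+t'-2h$. Since $0\le h<N$, each residue arises at most twice, and the link carries at most $2n$ keys per period. We may therefore take $n$ of order $\min\{R,N\}$. ∎

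### C. Comparison with Contagion

Under contagion on the one-way ring, a deviator continues to be served for $N-1$ periods. Cooperation then requires $\beta\delta^{N-1}\ge1$, so the horizon $1/(1-\delta)$ must be of order $N$. A constant number of bits does much better.

**Proposition 2.** *Fix $\beta>1$ and consider the one-way ring with the error-free compliance test for full forward effort. There are $\delta_0<1$ and $C$, depending only on $\beta$, such that some Nash equilibrium attains $V^{opt}$ whenever $\delta\ge\delta_0$ and $R\ge C(1+(1-\delta)^2N)$. For each fixed $R\ge2C$, the horizon needed to attain $V^{opt}/2$ in Nash equilibrium is $\Theta(\sqrt N)$.*

*Proof.* Choose an integer $L$ and $c>0$ with $\beta(1-1/L)(1-4c)\ge1$. Let $\delta_0=1-c$ and $w=\lfloor c/(1-\delta)\rfloor$, so that $\delta^{4w}\ge1-4c$.

Nobody serves before period $Nw$. From then on, each agent serves its successor until it is *alarmed*. An agent that is not served becomes alarmed immediately. An alarmed agent spends nothing and sends only blanks, forever.

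If $N>4w$, add the following checks. Divide the ring into $\lceil N/w\rceil$ intervals of at most $w$ agents, and divide time into epochs of $w$ periods. Let $p$ precede an interval and let $q$ follow it. For each epoch from period $Nw$ on, $q$ draws a uniform password in $\{1,\dots,L\}$, $N$ epochs in advance. It sends the password to $p$ outside the interval, one link per epoch. When the epoch begins, $q$ also sends the password backward through the interval, one link per period. Agent $p$ becomes alarmed unless the two copies agree and are not blank.

A link carries at most $\lceil N/w\rceil$ passwords per epoch on the outside routes, and at most two per period on the inside routes. Spreading the former over the epoch gives the stated bandwidth.

Suppose that $i$ first falls short in period $t\ge Nw$. Until then it has paid at least its equilibrium cost and received at most its equilibrium benefit. The same holds forever if it never falls short. If $N\le4w$, contagion leaves $i$ unserved from period $t+4w$ on.

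If $N>4w$, agent $i+1$ is silent from round 1 of period $t$. So $i$ learns nothing about its interval's password for the first epoch that begins at or after $t$. With probability at least $1-1/L$, agent $p$ is alarmed before period $t+2w$, and again $i$ is unserved from period $t+4w$ on.

Discounted to period $t$, the deviator saves at most $1/(1-\delta)$. Its expected loss is at least $\beta(1-1/L)\delta^{4w}/(1-\delta)$, which is no smaller. This proves the first claim. The second follows from the first and (8). ∎

## VII. Conclusions

On 2-connected networks, two rounds of messages can replace the trusted devices of a rating protocol. For profiles with a strict margin, this requires no extra patience and loses long-run welfare only in proportion to the monitoring error. At bounded degree and fixed discount factor and margin, the bandwidth cost is the length of the longest necklace, up to a logarithm.

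The protocol has limits. Its start-up phase does not affect long-run welfare, but it lowers payoffs discounted to period zero. Its incentives rest on indifference, and it does not resist collusion. We have not determined whether the logarithm in Theorem 5 is necessary, or the optimal welfare when benefits are not additive across the blocks at a cut vertex.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $H_{\le r}=(H_1,\dots,H_r)$ and consider the potential
$$\Phi=\sum_{r=1}^{n-1}I(H_{\le r};H_{r+1}\mid M_r)\ \ge 0.$$
Initially $\Phi=0$, because the seeds are independent. Within a stage we append the new variables to the records one at a time, in the order below. We repeatedly use the chain rule and the fact that $M_r$ is part of both $H_r$ and $H_{r+1}$. The argument shows inductively that $\Phi$ is finite, even though efforts may be continuous.

*Step 1.* Append $X=X_r(\tau)$, which is a function of $H_{r+1}$, to $M_r$. Term $r$ decreases by
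$$I(X;H_{\le r}\mid M_r)=I(X;H_r\mid M_r)+I(X;H_{\le r-1}\mid H_r).$$
Term $r-1$, if present, increases by $I(X;H_{\le r-1}\mid H_r)$. No other term changes. The other instances of this step add no information to $H_r$ or $M_r$. So $\Phi$ falls by exactly $I(X_r(\tau);H_r(\tau)\mid M_r(\tau))$.

*Step 2.* Append to $M_r$ the efforts or messages $Y$ sent from $A_r$ to $A_{r+1}$. Since $Y$ is a function of $H_r$, term $r$ becomes
$$I(H_{\le r};H_{r+1}\mid M_r,Y)\le I(H_{\le r};H_{r+1}\mid M_r).$$
No other term changes.

*Step 3.* Append to $H_r$ a signal or message $z$ received on an external link. Each term $r'\ge r$ increases by $I(z;H_{r'+1}\mid H_{\le r'})$. Term $r-1$, if present, increases by $I(z;H_{\le r-1}\mid H_r)$. The total increase is $I(z;H_{\le n}\mid H_r)$, which is at most the entropy of $z$.

An external link delivers at most $R+1$ bits per period. Since $\Phi\ge0$, the total decrease in Step 1 over $T$ periods is at most $e(R+1)T\ln2$. ∎

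*Proof of Lemma 2.* For each $\tau$, fix a version of the conditional law of $X_r(\tau)$ given $M_r(\tau)$ under the original profile. Let $\tau_0$ be the first stage of period $t$. Agent $v$ knows $M_r(\tau_0)$.

From then on, $v$ keeps a fictitious continuation of this record. At each stage it draws a fictitious $X_r(\tau)$ from the fixed conditional law, using fresh randomness. It runs its original strategy on these draws and on its real observations from the other links. The outputs that this run prescribes for the right links go into the fictitious record. In reality $v$ spends nothing on the right links and sends fixed messages there. On its other links it follows the run for $W$ periods and then stops all effort.

Information moves at most one link per stage. By the distance assumption, nothing that enters $A_r$ at or after $\tau_0$ through a link other than a right link can affect the moves of $v$, or of its neighbors in $A_r$, during these $W$ periods. Hence those moves and the record $M_r(\tau)$ are functions of
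$$\Xi(\tau)=\big(H_r(\tau_0),X_r(\tau_0),\dots,X_r(\tau-1)\big).$$
They are the same functions under the deviation, with the fictitious values in place of the real ones.

The law of $H_r(\tau_0)$ is the same in both cases. Originally $X_r(\tau)$ follows its conditional law given $\Xi(\tau)$. Under the deviation it follows its conditional law given $M_r(\tau)$. By the chain rule, the relative entropy between the two laws of $\Xi(\tau_0+3u)$ is
$$\sum_{\tau_0\le\tau<\tau_0+3u}I\big(X_r(\tau);\Xi(\tau)\mid M_r(\tau)\big).$$
Since $\Xi(\tau)$ is a function of $H_r(\tau)$, this is at most $\sum_{t\le t'<t+u}k_r(t')$. The data-processing inequality completes the proof. ∎

## Appendix B: Proof of Theorem 3

Write $s=s(G)$. For a set $F$ of links, let $n_v(F)$ be the number of components of $G-F-v$ that meet $\mathcal N_v$.

**Lemma 3.** $\sum_v(n_v(F)-1)\le8s|F|$.

*Proof.* Let $S$ be the set of endpoints of $F$, so $|S|\le2|F|$. Form the block–cut forest of $G-F$, ignoring isolated agents. Its nodes are the blocks and cut vertices of $G-F$, and each cut vertex is adjacent to the blocks that contain it. Neighbors joined to $v$ within one block remain connected when $v$ is removed. Hence
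$$\sum_v(n_v(F)-1)\le2|F|+\sum_{v\text{ cut}}(\deg v-1),\tag{9}$$
where degrees are taken in the forest.

Each non-isolated agent of $S$ marks one node: itself if it is a cut vertex, and its unique block otherwise. Every leaf of the forest is marked, since the cut vertex of an unmarked leaf block would be a cut vertex of $G$. So there are at most $|S|$ leaves. Consequently, the sum of $\deg-2$ over nodes of degree at least 3 is at most $|S|$.

Call a node *special* if it is marked or has degree at least 3. There are at most $2|S|$ special nodes. All other nodes of positive degree have degree 2. They form paths that join special nodes, and there are at most $2|S|$ such paths because the graph is a forest.

Suppose that one such path contains cut vertices $u_1,\dots,u_q$ with $q\ge3$, and blocks $B_1,\dots,B_{q-1}$ between them. These nodes are unmarked and have degree 2. So no agent of these blocks other than $u_1$ and $u_q$ has a link of $G$ outside them. The blocks, together with one bead containing all remaining links of $G$, form a necklace with junctions $u_1,\dots,u_q$. Thus $q\le s$.

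There are therefore at most $2|S|(s+1)$ cut vertices. The right side of (9) is at most
$$2|F|+2|S|(s+1)+|S|\le(4s+8)|F|\le8s|F|.\qquad∎$$

We use the following theorem of Fakcharoenphol, Rao and Talwar [22]. For every metric $d$ on $N$ points there is a random ultrametric $\rho\ge d$ with $\mathbb E\rho(u,v)\le O(\log N)\,d(u,v)$ for all $u,v$.

*Step 1: cuts at every scale.* Give the links arbitrary positive lengths $\ell(e)$, with total $\ell(G)$, and let $d$ be the shortest-path metric. Fix an ultrametric $\rho\ge d$ whose sum over the links is $O(\log N)\ell(G)$. For $z>0$, let $F_z$ consist of the links $uu'$ with $\max\{\rho(u,u'),\ell(uu')\}>z$. Then
$$\int_0^\infty|F_z|\,dz=O(\log N)\,\ell(G).$$
By the ultrametric inequality, agents in one component of $G-F_z$ are at $d$-distance at most $z$.

*Step 2: short key trees.* Fix $v$, and let $d_v$ be the distance in $G-v$. Let $K$ be a component of $G-F_z-v$ that contains a neighbor $j$ of $v$. From any $u\in K$, follow a shortest path toward $j$ until it first meets $\mathcal N_v$, at $\varphi(u)$. This part of the path avoids $v$, so $d_v(u,\varphi(u))\le z$. Also $\varphi(u)=u$ if $u\in\mathcal N_v$.

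For each link $uu'$ of $K$, we get $d_v(\varphi(u),\varphi(u'))\le3z$. Hence the graph on $\mathcal N_v$ that joins pairs at $d_v$-distance at most $3z$ has at most $n_v(F_z)$ components.

The weight of a minimum spanning tree is the integral, over all thresholds, of the number of components of the threshold graph minus one. So $(\mathcal N_v,d_v)$ has a spanning tree of weight at most $3\int_0^\infty(n_v(F_z)-1)\,dz$. The union of the corresponding paths contains a key tree $T_v$. By Lemma 3,
$$\sum_v\ell(T_v)\le24s\int_0^\infty|F_z|\,dz\le\Lambda\,\ell(G),\tag{10}$$
where $\Lambda=O(s\log N)$ does not depend on $\ell$. We may assume $\Lambda\ge\log_2N$.

*Step 3: rounding.* By continuity, trees satisfying $\sum_v\ell(T_v)\le\Lambda\ell(G)$ exist for all non-negative lengths. The minimax theorem then gives a random family of key trees in which every link has expected load at most $\Lambda$. Draw the trees independently, each from its marginal distribution. By the Chernoff bound, a given link has load at least $6\Lambda$ with probability at most $2^{-6\Lambda}\le N^{-6}$. There are fewer than $N^2$ links, so some family has congestion below $6\Lambda$. ∎

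## Appendix C: Proof of Theorem 4

Put
$$W=\Big\lceil\frac{\ln(4\beta)}{1-\delta}\Big\rceil,\qquad w=3W+1\le\frac{6\ln(4\beta)}{1-\delta},\qquad\lambda=\frac1{8\beta}.$$
Then $\beta\delta^W\le1/4$. The left side of (7) is at most $m$, so we may assume $m\ge4w$.

*Step 1: chains.* Let $U_h$ be the set of agents that touch $E_h$, other than $v_h$. These sets partition the agents. Only consecutive ones are linked, and the links between $U_{h-1}$ and $U_h$ are those of $E_h$ at $v_h$.

Let $n=\lfloor(m-1)/w\rfloor$, so that $n-1\ge m/(2w)$. For each offset $o$ modulo $m$, define
$$A_r=U_{o+(r-1)w+1}\cup\dots\cup U_{o+rw},\qquad r=1,\dots,n.$$
At least one $U_h$ is left out, so this is a chain with at most $2\Delta$ external links. Lemma 1 gives
$$\sum_{r<n}\bar k_{o,r}\le2\Delta(R+1)\ln2.\tag{11}$$

For $r<n$, Lemma 2 applies to $v=v_h$ with $h=o+rw+1$. Indeed, every link leaving $A_r$ other than a right link does so in the first bead of $A_r$. A path within $A_r$ from that bead to $v$ visits $w$ junctions, so its length is at least $3W$.

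*Step 2: the effect of a deviation.* Let $f$ take values in $[0,1]$ and let $D=D(P\|Q)$. The triangle inequality in $L^2$ and the standard bound on Hellinger distance give
$$\Big(\sqrt{\mathbb E_Qf}-\sqrt{\mathbb E_Pf}\Big)^2\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le D.$$
Therefore
$$|\mathbb E_Qf-\mathbb E_Pf|\le2\sqrt{D\,\mathbb E_Pf}+D\le\lambda\,\mathbb E_Pf+2D/\lambda.\tag{12}$$

*Step 3: the incentive constraint.* In equilibrium, let $a^+(t)$ be $v$'s expected effort toward its successor, and let $a^-(t)$ be the expected effort it receives from its predecessor. Let $c^-(t)$ be its expected cost on links other than its right links.

The deviation of Lemma 2 saves all effort toward the successor. During the first $W$ periods, apply (12) to the incoming effort and to the remaining cost divided by $\Delta$. After that, $v$ loses at most its whole benefit. The deviation is unprofitable, so
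$$\begin{aligned}\sum_{u\ge0}\delta^ua^+(t+u)\le{}&\sum_{u<W}\delta^u\Big[\lambda\beta a^-(t+u)+\lambda c^-(t+u)+\frac{2(\beta+\Delta)}\lambda\sum_{t\le t'<t+u}k_{o,r}(t')\Big]\\&+\beta\sum_{u\ge W}\delta^ua^-(t+u).\end{aligned}$$

All these sequences are bounded; for $k_{o,r}$ this holds because $X_r$ has a fixed finite range. Average over $t$ and multiply by $1-\delta$. Theorem 2(a) gives $\bar c^-\le\beta x_h^-$, and $(1-\delta)\sum_uu\delta^u\le1/(1-\delta)$. Hence
$$x_h^+\le(2\lambda\beta+\beta\delta^W)\,x_h^-+\frac{2(\beta+\Delta)}{\lambda(1-\delta)}\,\bar k_{o,r}\le\frac12x_h^-+\frac{16\beta(\beta+\Delta)}{1-\delta}\,\bar k_{o,r}.$$

*Step 4: summation.* Sum over the $m$ offsets and over $r<n$. Each junction occurs exactly $n-1$ times. By (11) and $m/(n-1)\le2w$,
$$\sum_h\Big(x_h^+-\frac12x_h^-\Big)\le\frac{64\ln2\cdot w\,\beta(\beta+\Delta)\Delta\,(R+1)}{1-\delta}.$$
The bound on $w$ and $384\ln2<270$ give (7). ∎
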